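# A short proof of the estimation error bounds for multivariate functional principal component analysis under choice-based sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agonkoui, Djibril Moussa and Dabo-Niang (2023) state five convergence rates for multivariate functional principal component analysis (MFPCA) of a sample stratified on a binary response. We give a short proof of these rates in their setting: fully observed centred curves, known stratum proportions, finite fourth moments and simple univariate eigenvalues. As in their work, the eigenfunction and score bounds also require a simple multivariate eigenvalue, and their constants depend on its spectral gap. The proof consists of one variance computation and one elementary lemma, which is used twice. It also removes the explicit powers of the truncation order from all five rates.

**Key words:** choice-based sampling; multivariate functional principal components; eigenvector perturbation; convergence rates.

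**AMS 2010 Mathematics Subject Classification:** 62H25; 62D05; 47A55.

**Résumé.** Nous donnons une preuve courte des cinq vitesses de convergence énoncées par Agonkoui, Djibril Moussa et Dabo-Niang (2023). Les courbes sont centrées et entièrement observées, les proportions des strates sont connues, les moments d'ordre quatre sont finis et les valeurs propres univariées sont simples. Pour les fonctions propres et les scores, la valeur propre multivariée doit aussi être simple, et les constantes dépendent de son écart spectral. La preuve supprime les puissances explicites de l'ordre de troncature.

## 1. Introduction

In a case-control or choice-based study, individuals are selected according to their response. The sample must then be reweighted before it can describe the population. For curves, weighted principal component analysis was studied by Cardot *et al.* (2010) under survey designs and by Ahmed *et al.* (2018) under choice-based sampling (CBS).

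When each individual carries several curves, Happ and Greven (2018) analyse each component separately and then diagonalize the covariance matrix $\mathbf Z$ of all retained scores. Agonkoui *et al.* (2023) adapted this procedure to CBS. Their main result, Proposition 1, bounds the estimation errors for $\mathbf Z$, the eigenvalues, the eigenfunctions, the scores and the reconstructed curves.

Their proof follows that of Proposition 7 in Happ and Greven (2018), and we know of no shorter one. It bounds each cross-covariance kernel and each univariate eigenfunction, and then each entry of $\mathbf Z-\hat{\mathbf Z}$ through a chain of double integrals. The entries are recombined by a row-sum inequality. Along the way it invokes a consistency theorem of Cardot *et al.* (2010) and two eigenvector perturbation results, from Bosq (2000) and Yu *et al.* (2015). Recombining the pieces costs a factor $u_{\max}$ or $u_{\max}^{3/2}$, where $u_{\max}$ is the largest truncation order.

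We instead collect the true and the estimated univariate eigenfunctions into two isometries $U$ and $\hat U$, so that
$$\mathbf Z=U^*\Gamma U,\qquad \hat{\mathbf Z}=\hat U^*\hat\Gamma\hat U,$$
where $\Gamma$ and $\hat\Gamma$ are the true and the weighted empirical covariance operators. One lemma bounds $\hat U-U$ as a whole, and the same lemma handles the eigenvectors of $\hat{\mathbf Z}$. The entrywise estimates, the row-sum inequality and the three imported results are no longer needed. From spectral theory we use only the spectral theorem and Weyl's inequality.

The ingredients are classical. The link between $\mathbf Z$ and the truncated covariance operator is Proposition 5 of Happ and Greven (2018). Our Lemma 1 is the usual variance computation (Horváth and Kokoszka (2012), Chapter 2), with weights. Lemma 2 uses the residual argument of Davis and Kahan (1970), versions of which appear in Bosq (2000), Hall *et al.* (2006) and Yu *et al.* (2015). Treating large perturbations by a trivial bound is also standard; see Koltchinskii and Lounici (2016). Our contribution is to apply these ideas to the whole score map at once.

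Section 2 describes the design and the estimators, and Section 3 states the result. Section 4 shows why the eigenfunction bound cannot be uniform in the index, and Section 5 concludes. The proof is in the appendix.

## 2. MFPCA under Choice-Based Sampling

Let $I_1,\dots,I_P$ be compact subsets of $\mathbb R$. Equip $\mathcal H=\mathcal L^2(I_1)\times\dots\times\mathcal L^2(I_P)$ with the inner product $\langle\langle f,g\rangle\rangle=\sum_p\langle f_p,g_p\rangle$. Let $X=(X_1,\dots,X_P)^\top$ be a centred, square-integrable random element of $\mathcal H$.

We write $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms, and recall that $\|ABC\|_{HS}\le\|A\|_{op}\|B\|_{HS}\|C\|_{op}$. The operator $f\otimes g:h\mapsto\langle\langle f,h\rangle\rangle g$ has both norms equal to $\|f\|\,\|g\|$. Eigenvalues are listed in decreasing order with multiplicity, and are padded with zeros for a finite-rank operator on an infinite-dimensional space.

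### 2.1. Sampling context

Let $Y\in\{0,1\}$ be the response. Stratum $i$ has population share $Q(i)=\mathbb P(Y=i)$ and sampling share $H(i)$, both known and in $(0,1)$. Put $w(i)=Q(i)/H(i)$ and $\bar w=\max_i w(i)$.

A *CBS sample* consists of independent pairs $(Y_n,X^{(n)})$, $n=1,\dots,N$, such that:

- given $Y_n=i$, the curve $X^{(n)}$ has the law of $X$ given $Y=i$;
- $\sum_n\mathbb P(Y_n=i)=NH(i)$ for $i=0,1$.

This covers both i.i.d. labels and stratum sizes fixed at $NH(i)$. Conditionally on the population labels, it also covers stratified draws without replacement from a population of i.i.d. copies of $(Y,X)$.

Conditioning on $Y_n$ gives, whenever $F(X)$ is integrable,
$$\sum_{n=1}^N\mathbb E\big[w(Y_n)F(X^{(n)})\big]=N\sum_{i}Q(i)\,\mathbb E[F(X)\mid Y=i]=N\,\mathbb E F(X).\tag{1}$$

### 2.2. Truncated Karhunen–Loève representation

Let $\Gamma=\mathbb E[X\otimes X]$, with eigenvalues $\lambda_j$. Its $p$-th diagonal block $\Gamma_p$ is the covariance operator of $X_p$, with eigenvalues $\lambda_{p,k}$ and orthonormal eigenfunctions $\phi_{p,k}$.

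Given truncation orders $J=(J_1,\dots,J_P)$, put $J_+=\sum_pJ_p$, $u_{\max}=\max_pJ_p$ and
$$\xi_{p,k}=\langle X_p,\phi_{p,k}\rangle,\qquad X_p^{[J]}=\sum_{k\le J_p}\xi_{p,k}\phi_{p,k}.$$
Let $\mathbf Z$ be the $J_+\times J_+$ covariance matrix of the retained scores $\xi_{p,k}$.

The covariance operator $\Gamma^{[J]}$ of $X^{[J]}$ has eigenvalues $\lambda_j^{[J]}$ and orthonormal eigenfunctions $\phi_j^{[J]}$. The corresponding scores are $\xi_j^{[J]}=\langle\langle X^{[J]},\phi_j^{[J]}\rangle\rangle$. A superscript $(n)$ on a curve or a score means that $X$ is replaced by $X^{(n)}$.

### 2.3. Empirical MFPCA under CBS

Define
$$\hat\Gamma=\frac1{N-1}\sum_{n=1}^Nw(Y_n)\,X^{(n)}\otimes X^{(n)}.$$
The procedure of Agonkoui *et al.* (2023) is as follows.

**Step 1.** For each diagonal block $\hat\Gamma_p$ of $\hat\Gamma$, compute the first $J_p$ orthonormal eigenfunctions $\hat\phi_{p,k}$ and the scores $\hat\xi_{p,k}^{(n)}$. Set $\hat X_p^{[J](n)}=\sum_{k\le J_p}\hat\xi_{p,k}^{(n)}\hat\phi_{p,k}$.

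**Step 2.** Stack the scores of observation $n$ in a column $\Xi_n\in\mathbb R^{J_+}$, and set
$$\hat{\mathbf Z}=\frac1{N-1}\sum_{n=1}^Nw(Y_n)\,\Xi_n\Xi_n^\top.$$

**Step 3.** Compute the eigenvalues $\hat\lambda_j$ and orthonormal eigenvectors $\hat{\mathbf v}_j$ of $\hat{\mathbf Z}$.

**Step 4.** Let $\hat\phi_j\in\mathcal H$ have $p$-th component $\sum_{k\le J_p}[\hat{\mathbf v}_j]_{p,k}\,\hat\phi_{p,k}$, and set $\hat\xi_j^{(n)}=\Xi_n^\top\hat{\mathbf v}_j$.

## 3. Asymptotic Properties

We keep the labels of Agonkoui *et al.* (2023). Their conditions (H1)–(H3) are not used. For all $p,q\le P$:

- **(H4)** $\Delta_{p,J_p}:=\max_{k\le J_p}(\lambda_{p,k}-\lambda_{p,k+1})^{-1}<\infty$ for every finite $J_p$;
- **(H5)** $\int_{I_p}\int_{I_q}\mathbb E[X_p(s)^2X_q(t)^2]\,dt\,ds<\infty$;
- **(H6)** $\langle\phi_{p,k},\hat\phi_{p,k}\rangle\ge0$ for $k\le J_p$;
- **(H7)** $\hat\xi_{p,k}^{(n)}=\langle X_p^{(n)},\hat\phi_{p,k}\rangle$ for $k\le J_p$ and $n\le N$.

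With the convention $\lambda_0^{[J]}=\lambda_0=\infty$, put
$$\Delta_J=\max_p\Delta_{p,J_p},\qquad r_N=N^{-1/2}\max(1,\Delta_J),$$
$$\gamma_j^{[J]}=\min\big(\lambda_{j-1}^{[J]}-\lambda_j^{[J]},\ \lambda_j^{[J]}-\lambda_{j+1}^{[J]}\big).$$

**Proposition 1 (Estimation Error).** *Consider a CBS sample and assume (H4)–(H7). The orders $J$ and the indices $j\le J_+$ and $n\le N$ are deterministic and may depend on $N$.*

*(i) We have*
$$\|\mathbf Z-\hat{\mathbf Z}\|_{HS}=O_p(r_N),\qquad \max_{l\le J_+}|\lambda_l^{[J]}-\hat\lambda_l|=O_p(r_N),$$
$$\|X^{[J](n)}-\hat X^{[J](n)}\|=O_p(\Delta_JN^{-1/2}).$$

*(ii) If $\gamma_j^{[J]}>0$ and the sign of $\hat{\mathbf v}_j$ is chosen so that $\langle\langle\phi_j^{[J]},\hat\phi_j\rangle\rangle\ge0$, then*
$$\|\phi_j^{[J]}-\hat\phi_j\|=O_p\big(r_N/\gamma_j^{[J]}\big),\qquad |\xi_j^{[J](n)}-\hat\xi_j^{(n)}|=O_p\big(r_N/\gamma_j^{[J]}\big).$$

*(iii) Let $j$ be fixed, with the same choice of sign. Both errors in (ii) are $O_p(r_N)$ if $\min_pJ_p\to\infty$ and $\lambda_j$ is simple, or if $J$ is fixed and $\lambda_j^{[J]}$ is simple.*

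The largest eigenvalue $\nu_{\max}(\mathbf Z-\hat{\mathbf Z})$ is at most $\|\mathbf Z-\hat{\mathbf Z}\|_{HS}$ in absolute value. Since $u_{\max}\ge1$, all five original bounds follow:

| Error | Agonkoui *et al.* (2023) | Proposition 1 |
|---|---|---|
| $\nu_{\max}(\mathbf Z-\hat{\mathbf Z})$ | $u_{\max}\,r_N$ | $r_N$ |
| eigenvalues | $u_{\max}\,r_N$ | $r_N$ |
| $j$-th eigenfunction, as in (iii) | $u_{\max}^{3/2}\,r_N$ | $r_N$ |
| $j$-th score, as in (iii) | $u_{\max}^{3/2}\,r_N$ | $r_N$ |
| reconstructed curve | $u_{\max}\Delta_JN^{-1/2}$ | $\Delta_JN^{-1/2}$ |

Simplicity is not an additional restriction. Agonkoui *et al.* (2023) let all the $J_p$ tend to infinity, and their appendix assumes that every nonzero $\lambda_j$ is simple. By (H4), $\Gamma$ has infinite rank, so no $\lambda_j$ vanishes and (iii) applies to every $j$.

**Remark.** Suppose that $\lambda_{p,k}-\lambda_{p,k+1}\ge ck^{-\alpha-1}$ with $c>0$ and $\alpha>1$, and that $J_p\asymp N^\beta$. Then $r_N\to0$ whenever $\beta<1/(2\alpha+2)$. The rate $u_{\max}^{3/2}r_N$ gives the smaller range $\beta<1/(2\alpha+5)$ found by Happ and Greven (2018).

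## 4. An example

The original proposition is stated for all $j$, without saying how the constants depend on $j$. The following example shows that its eigenfunction bound is false if it is read as uniform in $j$. The example plays no part in the proof.

Take $P=2$, $I_1=I_2=[0,1]$ and $s_k(t)=\sqrt2\sin(k\pi t)$. Put $e_{1,k}=(s_k,0)$, $e_{2,k}=(0,s_k)$ and
$$\lambda_{1,k}=ck^{-2},\qquad\lambda_{2,k}=c(k+2^{-k})^{-2},$$
where $c$ makes these numbers sum to one. Let $X$ take each of the values $\pm e_{p,k}$ with probability $\lambda_{p,k}/2$. Let $Y$ be independent of $X$ and let $H=Q$, so that all weights equal one.

Then $\|X\|=1$, and $\Gamma=\sum_{p,k}\lambda_{p,k}\,e_{p,k}\otimes e_{p,k}$ has a continuous kernel. Its eigenvalues are simple, because $\lambda_{1,k}>\lambda_{2,k}>\lambda_{1,k+1}$.

Choose $J_1=J_2=m=\lfloor N^{1/10}\rfloor$. Then $\Delta_J=O(m^3)$, so $u_{\max}^{3/2}r_N=O(N^{-1/20})$. Moreover $\phi_{2m-1}^{[J]}=e_{1,m}$ and $\phi_{2m}^{[J]}=e_{2,m}$.

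Let $N_{p,k}$ count the observations equal to $\pm e_{p,k}$. The operator $\hat\Gamma$ is diagonal in this basis, and we choose coordinate vectors whenever Steps 1 and 3 meet a tie. Each $\hat\phi_j$ is then some $\pm e_{p,k}$, with $\hat\lambda_j=N_{p,k}/(N-1)$.

The difference $D=N_{2,m}-N_{1,m}$ is a sum of $N$ i.i.d. variables bounded by one. Its mean is $O(N2^{-m})\to0$, and its variance is asymptotic to $2cNm^{-2}\to\infty$. By Lindeberg's theorem, $\mathbb P(D>0)\to1/2$.

When $D>0$, the ordering $\hat\lambda_{2m-1}\ge\hat\lambda_{2m}$ rules out having both $\hat\phi_{2m-1}=\pm e_{1,m}$ and $\hat\phi_{2m}=\pm e_{2,m}$. At least one of the two errors then equals $\sqrt2$. Hence they cannot both be $O_p(u_{\max}^{3/2}r_N)$.

## 5. Conclusion

Treating the univariate score map as a single isometry shortens the error analysis of MFPCA under CBS. The truncation orders then enter the bounds only through spectral gaps. The design enters only through Lemma 1 below, so the same proof applies to any weighted sample for which $\|\hat\Gamma-\Gamma\|_{HS}=O_p(N^{-1/2})$ and $\|X^{(n)}\|=O_p(1)$. Like the original proposition, our result concerns fully observed curves and the unsmoothed covariance estimator.

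## Appendix

We use Weyl's inequality (see Bosq (2000), Lemma 4.2). If $A$ and $B$ are compact, self-adjoint, positive operators with eigenvalues $a_1\ge a_2\ge\cdots$ and $b_1\ge b_2\ge\cdots$, then
$$|a_l-b_l|\le\|A-B\|_{op}\quad\text{for every }l.\tag{2}$$

**Lemma 1.** *For a CBS sample under (H5), $\|\hat\Gamma-\Gamma\|_{HS}=O_p(N^{-1/2})$, and $\|X^{(n)}\|=O_p(1)$ uniformly in $n$.*

**Proof of Lemma 1.** By Tonelli's theorem, (H5) says that $\mathbb E\|X\|^4<\infty$. By (1), the bias of $\hat\Gamma$ is $\Gamma/(N-1)$. The summands of $\hat\Gamma$ are independent, so their variances add in the Hilbert–Schmidt norm. Using $w^2\le\bar w\,w$ and (1) again,
$$\mathbb E\|\hat\Gamma-\Gamma\|_{HS}^2\le\frac{\|\Gamma\|_{HS}^2+\sum_n\mathbb E\big[w(Y_n)^2\|X^{(n)}\|^4\big]}{(N-1)^2}\le\frac{\|\Gamma\|_{HS}^2+N\bar w\,\mathbb E\|X\|^4}{(N-1)^2}.$$
Also, $\mathbb E\|X^{(n)}\|^2\le\max_i\mathbb E[\|X\|^2\mid Y=i]<\infty$. Markov's inequality gives both claims. $\square$

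**Lemma 2.** *Let $A$ and $B$ be self-adjoint, positive Hilbert–Schmidt operators on a real separable Hilbert space, possibly finite-dimensional, with eigenvalues $(a_l)$ and $(b_l)$. Let $S$ be a finite set of indices, and suppose that $|a_l-a_k|\ge g>0$ for all $k\in S$ and $l\ne k$. Let $(e_k)_{k\in S}$ and $(f_k)_{k\in S}$ be orthonormal families with*
$$Ae_k=a_ke_k,\qquad Bf_k=b_kf_k,\qquad\langle e_k,f_k\rangle\ge0.$$
*Then, whenever $\sum_{k\in S}c_k^2\le1$,*
$$\Big\|\sum_{k\in S}c_k(e_k-f_k)\Big\|\le\frac4g\,\|A-B\|_{HS}.$$

**Proof of Lemma 2.** By orthonormality the left side is at most $2$, so we may assume that $\|A-B\|_{HS}<g/2$.

Fix $k\in S$. By (2), $|b_l-a_k|\ge g/2$ for all $l\ne k$. The subspace $f_k^\perp$ is invariant under $B$, and the spectrum of $B$ on it lies in the closure of $\{b_l:l\neq k\}$. Hence $\|(B-a_k)h\|\ge(g/2)\|h\|$ for every $h\perp f_k$.

Write $e_k=tf_k+h$ with $h\perp f_k$ and $0\le t\le1$. Then
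$$\|(B-A)e_k\|^2=\|(B-a_k)e_k\|^2\ge\frac{g^2}4(1-t^2)\ge\frac{g^2}4(1-t)=\frac{g^2}8\|e_k-f_k\|^2.$$
Summing over $k\in S$ gives $\sum_k\|e_k-f_k\|^2\le8g^{-2}\|A-B\|_{HS}^2$. The Cauchy–Schwarz inequality finishes the proof. $\square$

**Proof of Proposition 1.** Define isometries $U,\hat U:\mathbb R^{J_+}\to\mathcal H$ by
$$(Uc)_p=\sum_{k\le J_p}c_{p,k}\phi_{p,k},\qquad(\hat Uc)_p=\sum_{k\le J_p}c_{p,k}\hat\phi_{p,k}.$$
The vector of retained scores of $X$ is $U^*X$, and (H7) says that $\Xi_n=\hat U^*X^{(n)}$. The definitions of Section 2 therefore read
$$\begin{aligned}
\mathbf Z&=U^*\Gamma U,&\qquad X^{[J](n)}&=UU^*X^{(n)},&\qquad\Gamma^{[J]}&=U\mathbf ZU^*,\\
\hat{\mathbf Z}&=\hat U^*\hat\Gamma\hat U,&\hat X^{[J](n)}&=\hat U\hat U^*X^{(n)},&\hat\phi_j&=\hat U\hat{\mathbf v}_j.
\end{aligned}\tag{3}$$
In particular, the eigenvalues of $\mathbf Z$ are $\lambda_1^{[J]},\dots,\lambda_{J_+}^{[J]}$.

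Put $\eta=\|\hat\Gamma-\Gamma\|_{HS}$, so that $\|\hat\Gamma_p-\Gamma_p\|_{HS}\le\eta$ for each $p$. By (H4) and (H6), Lemma 2 applies to $\Gamma_p$ and $\hat\Gamma_p$ with $S=\{1,\dots,J_p\}$ and $g=1/\Delta_J$. Since $\hat U-U$ is block diagonal, this gives
$$\|\hat U-U\|_{op}\le4\Delta_J\eta.\tag{4}$$

*(i)* By (3),
$$\hat{\mathbf Z}-\mathbf Z=\hat U^*(\hat\Gamma-\Gamma)\hat U+(\hat U-U)^*\Gamma\hat U+U^*\Gamma(\hat U-U).$$
Therefore (2) and (4) give
$$\max_{l\le J_+}|\lambda_l^{[J]}-\hat\lambda_l|\le\|\hat{\mathbf Z}-\mathbf Z\|_{HS}\le\rho:=\big(1+8\|\Gamma\|_{HS}\Delta_J\big)\eta.\tag{5}$$
Likewise, $\hat U\hat U^*-UU^*=(\hat U-U)\hat U^*+U(\hat U-U)^*$, so
$$\|X^{[J](n)}-\hat X^{[J](n)}\|\le8\Delta_J\eta\,\|X^{(n)}\|.$$
By Lemma 1, $\rho=O_p(r_N)$ and the last bound is $O_p(\Delta_JN^{-1/2})$.

*(ii)* Write $\gamma=\gamma_j^{[J]}$, and note that $0<\gamma\le\lambda_j^{[J]}\le\|\Gamma\|_{HS}$. Since $\lambda_j^{[J]}>0$, (3) shows that $\phi_j^{[J]}=U\mathbf v_j$, where $\mathbf v_j$ is a unit eigenvector of $\mathbf Z$ for this eigenvalue.

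Choose $\sigma=\pm1$ with $\sigma\,\mathbf v_j^\top\hat{\mathbf v}_j\ge0$, and apply Lemma 2 to $\mathbf Z$ and $\hat{\mathbf Z}$ with $S=\{j\}$ and $g=\gamma$. Together with (4) and (5), this gives
$$\|\phi_j^{[J]}-\hat\phi_j\|\le\|\phi_j^{[J]}-\sigma\hat\phi_j\|\le\|U-\hat U\|_{op}+\|\mathbf v_j-\sigma\hat{\mathbf v}_j\|\le4\Delta_J\eta+\frac{4\rho}\gamma\le\frac{5\rho}\gamma.$$
The first inequality uses the sign convention, and the last uses $\gamma\le\|\Gamma\|_{HS}$.

For the scores, $\xi_j^{[J](n)}=\langle\langle X^{(n)},U\mathbf v_j\rangle\rangle$ and $\hat\xi_j^{(n)}=\langle\langle X^{(n)},\hat U\hat{\mathbf v}_j\rangle\rangle$. Hence
$$|\xi_j^{[J](n)}-\hat\xi_j^{(n)}|\le\|X^{(n)}\|\,\|\phi_j^{[J]}-\hat\phi_j\|,$$
and Lemma 1 gives both rates.

*(iii)* It suffices to show that $\gamma_j^{[J]}$ is eventually bounded away from zero. For fixed $J$ it is a positive constant. If $\min_pJ_p\to\infty$, then $\mathbb E\|X-X^{[J]}\|^2=\sum_p\sum_{k>J_p}\lambda_{p,k}\to0$. Since $\|X^{[J]}\|\le\|X\|$, the Cauchy–Schwarz inequality gives
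$$\|\Gamma-\Gamma^{[J]}\|_{op}\le2\,\mathbb E\big[\|X\|\,\|X-X^{[J]}\|\big]\to0.$$
By (2), $\gamma_j^{[J]}\to\min(\lambda_{j-1}-\lambda_j,\ \lambda_j-\lambda_{j+1})>0$. $\square$

## References

- Agonkoui, C.J.; Djibril Moussa, F. and Dabo-Niang, S., 2023. Multivariate functional principal component analysis for endogenously stratified data. *Afrika Statistika*, 17(4).
- Ahmed, M.-S.; Attouch, M.K. and Dabo-Niang, S., 2018. Binary functional linear models under choice-based sampling. *Econometrics and Statistics*, 7, 134–152.
- Bosq, D., 2000. *Linear Processes in Function Spaces: Theory and Applications*. Springer.
- Cardot, H.; Chaouch, M.; Goga, C. and Labruère, C., 2010. Properties of design-based functional principal components analysis. *Journal of Statistical Planning and Inference*, 140(1), 75–91.
- Davis, C. and Kahan, W.M., 1970. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7, 1–46.
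- Hall, P.; Müller, H.-G. and Wang, J.-L., 2006. Properties of principal component methods for functional and longitudinal data analysis. *The Annals of Statistics*, 34(3), 1493–1517.
- Happ, C. and Greven, S., 2018. Multivariate functional principal component analysis for data observed on different (dimensional) domains. *Journal of the American Statistical Association*, 113(522), 649–659.
- Horváth, L. and Kokoszka, P., 2012. *Inference for Functional Data with Applications*. Springer.
- Koltchinskii, V. and Lounici, K., 2016. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52(4), 1976–2013.
- Yu, Y.; Wang, T. and Samworth, R.J., 2015. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika*, 102(2), 315–323.
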